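# Estimation of the Hurst parameter of the volatility under an unknown monotone link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A price $\mathrm dY_t=\sigma_t\,\mathrm dB_t$ is observed at the times $i/n$ of a fixed interval, and

$$\sigma_t^2=F\Big(\int_0^t a(t,u)\,\mathrm dW^H_u+f(t)\xi_0\Big),$$

where the fractional Brownian motion $W^H$ is independent of $B$. The functions $F$, $a$, $f$ are unknown, $a$ and $f$ are $C^2$, and $a(t,t)\ne0$ on a known time interval. For $H>1/2$ and a smooth non-degenerate link $F$, Rosenbaum proved that the optimal rate for estimating $H$ is $n^{-1/(4H+2)}$. We treat every $H\in(0,1)$ and a class of links that contains all bounded monotone functions, continuous or not. On the event that the volatility moves by a fixed amount, the minimax rate is

$$n^{-\min\{1/(4H+2),\,(1-H)/2\}},$$

up to an arbitrarily small power of $n$. With the same loss, our estimator reaches the exponent $1/(4H+2)$ whenever $F$ has an absolutely continuous part on the visited range, and $(1-H)/2$ whenever $F$ jumps there.

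*MSC:* 60G22; 62C20; 62M09; 62P05

*Keywords:* Stochastic volatility; High frequency data; Fractional Brownian motion; Unknown link; Level sets; Minimax rates

## 1. Introduction

### 1.1. Fractional volatility and the link function

Fractional Brownian motion (fBm) is used to model both persistent volatility, with $H>1/2$ (Comte and Renault [4]), and rough volatility, with $H<1/2$ (Gatheral, Jaisson and Rosenbaum [7]). In both cases the variance is a function of a hidden fractional factor. We call this function the link.

Building on Gloter and Hoffmann [8], Rosenbaum [16] proved that $H>1/2$ can be estimated from prices at the optimal rate $n^{-1/(4H+2)}$, for an unknown $C^2$ link with a non-degenerate derivative. Chong, Hoffmann, Liu, Rosenbaum and Szymanski obtained the same rate for the exponential link and $H<3/4$ [3]. They also proved a central limit theorem at this rate when $H<1/2$ and the variance is a Volterra process, with leverage [2]. For fBm in additive noise, rates and efficiency are studied by Szymanski [18] and Szymanski and Takabatake [19]. Zhang and Xiao [20] prove local asymptotic normality in a discrete time log-normal model. Han and Schied [11] allow an unknown strictly monotone $C^2$ link when the integrated variance is observed without error.

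In all these models the volatility looks locally like a multiple of the factor. This fails if the volatility switches between regimes when the factor crosses thresholds. Even for a Lipschitz link, the linear approximation has no guaranteed polynomial accuracy. We ask how well $H$ can be estimated from prices when the link is only known to be monotone.

### 1.2. A diffusion model with an irregular link

Let $B$ be a Brownian motion and $W^H$ an independent two-sided fBm with $H\in(0,1)$. Let $\xi_0$ be a measurable function of $(W^H_t)_{t\le0}$. On $[0,T]$ we set

$$Y_t=y_0+\int_0^t\sigma_s\,\mathrm dB_s,\qquad \sigma_t=F(Z_t)^{1/2},\qquad Z_t=\int_0^ta(t,u)\,\mathrm dW^H_u+f(t)\xi_0.\tag{1}$$

The last integral is defined by integration by parts. This is the model of [16], where $F$ is written $\Phi^2$. We fix a known interval $[\beta_1,\beta_2]$ with $0<\beta_1<\beta_2\le T$, and constants $M\ge1$ and $\gamma\in(0,1]$.

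**Assumption A.** The norms of $a$ in $C^2([0,T]^2)$ and of $f$ in $C^2([0,T])$ are at most $M$, and $\mathbb E|\xi_0|\le M$. The function $\alpha(t)=a(t,t)$ satisfies $|\alpha|\ge1/M$ on $[\beta_1,\beta_2]$.

**Assumption B.** The link $F:\mathbb R\to[0,M]$ is right-continuous, and its variation measure $\mu=|\mathrm dF|$ has mass at most $M$. For every open interval $J$ of length $|J|\le1/M$, either $F$ is monotone on $J$ or $\mu(J)\le M|J|^{1+\gamma}$.

Every right-continuous monotone function with values in $[0,M]$ satisfies Assumption B. It may have jumps, flat parts and a singular continuous part. For large $M$, the assumption also covers any step function with finitely many jumps, and any $C^{1+\gamma}$ function on a compact interval, extended by constants. In the last case no condition on the zeros of $F'$ is needed.

### 1.3. Statistical model and results

The data are $Y_{i/n}$, $0\le i\le nT$, with $n=2^N$. For $\theta\in(0,1/2)$, let $\mathcal P$ be the set of all $(H,F,a,f,\xi_0)$ with $H\in[\theta,1-\theta]$ that satisfy Assumptions A and B.

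The factor may stay in a region where $F$ is constant, so the results must be stated on events where the volatility moves. Let $R=Z([\beta_1,\beta_2])$ be the visited range. For $\kappa>0$, put

$$E^0_\kappa=\{\mu(R)\ge\kappa\},\quad E^1_\kappa=\Big\{\int_R(|F'|\wedge1)\,\mathrm dx\ge\kappa\Big\},\quad E^2_\kappa=\{\exists x\in R:\mu(\{x\})\ge\kappa\},$$

where $F'$ is the almost everywhere derivative. The event $E^0_\kappa$ occurs as soon as $\sigma^2$ oscillates by at least $\kappa$ on $[\beta_1,\beta_2]$. The corresponding exponents are

$$r_1(H)=\frac1{4H+2},\qquad r_2(H)=\frac{1-H}2,\qquad r_0(H)=r_1(H)\wedge r_2(H).$$

Thus $r_0=r_1$ for $H\le1/2$, and $r_0=r_2$ for $H\ge1/2$.

**Theorem 1.** *Let $0<\eta\le\theta\gamma/100$. The estimator $\widehat H_n$ of Section 2.2, which depends only on $\eta$ and $[\beta_1,\beta_2]$, satisfies, for every $\kappa>0$ and $\iota\in\{0,1,2\}$,*

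$$\lim_{n\to\infty}\ \sup_{\mathcal P}\ \mathbb P\big[\,|\widehat H_n-H|>n^{-r_\iota(H)+5\eta},\ E^\iota_\kappa\,\big]=0.$$

None of the three exponents can be increased.

**Theorem 2.** *Let $M\ge5$ and let $\mathcal H\subset[\theta,1-\theta]$ be an interval with non-empty interior. There are $\kappa,C>0$ such that, for $\iota\in\{0,1,2\}$,*

$$\liminf_{n\to\infty}\ \inf_{\widehat H}\ \sup_{\mathcal P,\,H\in\mathcal H}\mathbb P\big[\,|\widehat H-H|>n^{-r_\iota(H)}(\log n)^{-C},\ E^\iota_\kappa\,\big]\ge\frac14,$$

*where the infimum is over all estimators. For each $\iota$, this already holds with $a=1$, $f=0$ and one known monotone link.*

For a fixed link, boundedness is not needed.

**Corollary 1.** *Let $H$ and $\eta$ be as in Theorem 1 and let Assumption A hold. Let $F\ge0$ be either monotone and right-continuous, or locally $C^{1+\gamma}$. Then*

$$\mathbb P\big[\,|\widehat H_n-H|>n^{-r_0(H)+5\eta},\ \sigma\text{ is not constant on }[\beta_1,\beta_2]\,\big]\to0 .$$

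*If $F$ is also locally absolutely continuous, $r_0$ may be replaced by $r_1$.*

### 1.4. Discussion

- The exponent $1/(4H+2)$ of [16] holds for every $H\in(0,1)$ and every unknown monotone absolutely continuous link. Neither a modulus of continuity nor a lower bound for $F'$ is required.

- Over all monotone links there is a transition at $H=1/2$. For rough volatility, dropping all smoothness leaves the exponent unchanged, and a jump of the link even gives a rate faster than $n^{-1/(4H+2)}$. For persistent volatility, step functions are the hardest links, and the rate of [16] cannot be extended to them.

- There is a price. Our upper bound loses the factor $n^{5\eta}$, and we do not determine the subpolynomial part of the minimax rate. Unlike [16], we take the interval where $a(t,t)\neq0$ as known, and $a$ jointly $C^2$. Unlike [2], we exclude leverage. The estimator uses very many lags and is meant to establish the exponents, not for practical use.

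- The loss can be avoided for the links of [16]. Use the estimator of [16] when it lies within $n^{-r_1(\widehat H_n)+6\eta}$ of $\widehat H_n$, and use $\widehat H_n$ otherwise. By the triangle inequality, this rule satisfies Theorem 1 for $\iota=0,1$ with $7\eta$ in place of $5\eta$. When the assumptions of both papers hold, it equals the estimator of [16] with probability tending to one.

- Several ingredients have antecedents. Hall and Roy [10] showed that the relation between covariance and fractal dimension can fail for non-Gaussian processes. Level crossings [6] and ordinal patterns [17] are classical tools for directly observed paths, and counting close pairs is the idea behind the correlation dimension [9]. The order $n^{1-H}$ is familiar from local time statistics of fBm [15]. Cancelling biases by combining scales is Richardson extrapolation, used for rough volatility in [2]. Our variance bound is a version, indexed by scales, of the stochastic sewing argument [13], which is applied to level crossings in [5]. The lower bound follows the plan of [8,16]: couple the hidden paths, then compare the conditional laws of the data. Here the coupling has to be concentrated near the level sets.

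### 1.5. Organization of the paper

Section 2 constructs the estimator. Section 3 states five propositions from which the theorems follow. The four that concern the upper bound are proved in Sections 4–7, and Theorem 1 and its corollary are proved in Section 8. Section 9 treats the lower bound.

## 2. Estimation strategy

### 2.1. Preliminaries

This subsection is motivation only.

#### 2.1.1. Quadratic statistics

The mean square increment of $\sigma^2$ at lag $h$ is of order $h^{2H}$ for a smooth link and $h^H$ for a step function. For a general monotone link it need not follow any power law. The ratios of energy levels used in [3,16] therefore mix $H$ with the unknown regularity of $F$.

#### 2.1.2. Returns to a level

Suppose the data show that $\sigma^2$ crosses the same level in two time windows of length about $b$. If $F$ is monotone, the values of $Z$ in these windows are then within about $b^H$ of each other, whatever the shape of $F$. For windows at distance $h\gg b$, the probability of this event is approximately proportional to $h^{-H}$.

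The link affects the constant of proportionality and the coefficients of the correction terms. It does not affect the exponents of these terms, which are integer combinations of $H$ and $1-H$. A linear combination over several lags can therefore remove them without estimating $F$.

### 2.2. Construction of an estimator

Set

$$\rho=2^{\lfloor\eta N\rfloor},\qquad K=\lceil\eta^{-2}\rceil,\qquad \mathcal K=\{-K,\dots,K\}^2,\qquad d=\#\mathcal K .$$

Let $\mathcal B$ be the set of powers of $2$ in $[n^{-1},n^{-1/3}]$. For $b\in\mathcal B$, define

$$\varepsilon_b=(nb)^{-1/2}\log^2n,\qquad \mathcal T_b=b\mathbb Z\cap[\beta_1,\beta_2-n^{-1/4}],\qquad h_i=2^i\rho b\quad(0\le i\le d).$$

We take $n$ so large that $h_d+3b\le\rho^2b\le n^{-1/4}$.

#### 2.2.1. The return counts

For $t\in b\mathbb Z$, consider the local realized variance and the interval

$$\widehat c_t=\frac1b\sum_{t\le i/n<t+b}(Y_{(i+1)/n}-Y_{i/n})^2,\qquad I_t=\big[(\widehat c_t\wedge\widehat c_{t+2b})+\varepsilon_b,\ (\widehat c_t\vee\widehat c_{t+2b})-\varepsilon_b\big].$$

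The interval is empty if its endpoints are in the wrong order. It consists of levels that $\sigma^2$ has crossed during $[t,t+3b]$ by more than the sampling error. The return counts are

$$Q_{b,i}=\sum_{t\in\mathcal T_b}G_{t,h_i},\qquad G_{t,h}=\min\big\{1,\ \varepsilon_b^{-1}|I_t\cap I_{t+h}|\big\}.$$

#### 2.2.2. Choice of the scale

Define $\widetilde H_b\in(-\infty,\infty]$ by

$$Q_{b,0}=(b\varepsilon_b)^{-1}(b/\rho)^{\widetilde H_b},$$

and let $\widetilde H=\min_{b\in\mathcal B}\widetilde H_b$. Call $b$ a *candidate* if $\widetilde H_b\le\widetilde H+(\log n)^{-1/2}$. Let $\widehat b$ be the candidate with the largest $Q_{b,0}$.

#### 2.2.3. The estimating equation

For $k\in\mathbb Z^2$, put $e_k(x)=k_1x+k_2(1-x)$. For $\mathcal S\subset\mathcal K$, put

$$P_{\mathcal S,x}(y)=\prod_{k\in\mathcal S}\big(y-2^{-x+e_k(x)}\big)=\sum_{i=0}^dc_{\mathcal S,i}(x)y^i,\qquad \Psi_{b,\mathcal S}(x)=\sum_{i=0}^dc_{\mathcal S,i}(x)\,Q_{b,i}.$$

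Let $\widehat{\mathcal S}=\{0\}\cup\{k\in\mathcal K:|e_k(\widetilde H)|\ge\eta/2\}$. The estimator $\widehat H_n$ minimizes $|\Psi_{\widehat b,\widehat{\mathcal S}}(x)|$ over $|x-\widetilde H|\le(\log n)^{-1/4}$. Ties are resolved by taking the smallest value. If $\widetilde H=\infty$, we set $\widehat H_n=1/2$.

## 3. The behavior of the return counts

Constants $c,C>0$ may depend on $\theta,\gamma,M,\eta,\kappa,T,\beta_1,\beta_2$. We write $x\lesssim y$ for $x\le C(\log n)^Cy$. An event is *very likely* if its complement has probability $O(n^{-k})$ for every $k$, uniformly in the parameters. Statements involving $n$ are for large $n$, and we write $W=W^H$.

### 3.1. Upper bound

**Proposition 1** (Reduction). *For every measurable $\phi:C([\beta_1,\beta_2])\to[0,1]$ and every $k>0$,*

$$\mathbb E\,\phi(Z)\le C/k+e^{k^2/2}\,\big(\mathbb E\,\phi(\alpha W)\big)^{1/2}.$$

The next three propositions concern the *reduced model*, in which $Z_t=\alpha(t)W_t$ on $[\beta_1,\beta_2]$. Put

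$$\lambda_b=b^H/\varepsilon_b,\qquad \overline Q_b=\rho^{-H}\lambda_b/b,$$

and call $b\in\mathcal B$ *active* if $\lambda_b\le\rho^2$. For active $b$,

$$\overline Q_b\gtrsim\rho^{-3}n^{2r_0(H)},\qquad\text{and hence}\qquad\overline Q_b\ge\rho^{90}.\tag{2}$$

Indeed, $\overline Q_b\gtrsim\rho^{-1}n^{1/2}b^{H-1/2}$. If $H\ge1/2$, use $b\ge1/n$. If $H<1/2$, activity gives $b^{H+1/2}\lesssim\rho^2n^{-1/2}$, so $b^{H-1/2}\gtrsim\rho^{-2}n^{(1-2H)/(4H+2)}$. The second inequality follows from $2r_0(H)\ge\theta\ge100\eta$.

**Proposition 2** (Scaling property). *For active $b$ and $0\le i\le d$,*

$$\mathbb E\,Q_{b,0}\lesssim\overline Q_b,\qquad\mathbb E\,|Q_{b,i}-2^{-iH}Q_{b,0}|\lesssim\rho^{-\theta}\,\overline Q_b .$$

**Proposition 3** (Deviation of the estimating function). *Let $\mathcal S\subset\mathcal K$ contain $0$ and every $k\in\mathcal K$ with $|e_k(H)|\ge\eta$. For active $b$,*

$$\mathbb E\,|\Psi_{b,\mathcal S}(H)|\lesssim\rho^3\,\overline Q_b^{1/2}.$$

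**Proposition 4** (Existence of an informative scale). *Let $\iota\in\{0,1,2\}$. On $E^\iota_\kappa$, outside an event whose probability tends to zero uniformly, there is an active $b$ with*

$$Q_{b,0}\gtrsim\overline Q_b\gtrsim\rho^{-3}n^{2r_\iota(H)}.$$

### 3.2. Lower bound

Take $a=1$ and $f=0$. Let $F=F_1+F_2$ be non-constant, bounded, and bounded away from zero, where $F_1$ is Lipschitz and $F_2$ is a step function with finitely many jumps. Let $r_F(H)$ be the largest $r_\iota(H)$ among those $\iota\in\{1,2\}$ for which $F_\iota$ is non-constant. Write $\mathbb P^n_H$ for the law of the data.

**Proposition 5** (Distance in total variation). *Fix $H\in(0,1)$. For $0<\Delta\le n^{-r_F(H)}$, with constants depending on $F$ and $H$,*

$$\|\mathbb P^n_{H+\Delta}-\mathbb P^n_H\|_{TV}\lesssim\Delta\,n^{r_F(H)}+n^{-1}.$$

## 4. Proof of Proposition 1

Integration by parts shows that $Z-\alpha W$ is $C^1$, with derivative

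$$-\alpha'(t)W_t+\int_0^t\partial_1a(t,u)\,\mathrm dW_u+f'(t)\xi_0 .$$

The supremum norm of this derivative has expectation at most $C$. If $H\ge1/2$, the increments of $W$ are non-negatively correlated, so $\|\int_s^tg\,\mathrm dW\|_{L^2}\le\|g\|_\infty|t-s|^H$. The Gaussian part of the derivative then has $L^2$ increments at most $C|t-s|^{1/2}$. By Kolmogorov's criterion, the Hölder norm of order $(1-\theta)/2$ of the derivative has expectation at most $C$.

Choose a smooth cutoff $\chi$ on $[0,\beta_2]$ that equals one on $[\beta_1,\beta_2]$, vanishes near $0$, and is supported where $|\alpha|\ge1/(2M)$. Put $V=\chi\,(Z-\alpha W)/\alpha$. Then $Z=\alpha(W+V)$ on $[\beta_1,\beta_2]$.

We may assume that $W$ has the Mandelbrot–Van Ness representation [14],

$$W_t=c_H^\circ\int\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\,\mathrm dB^\circ_s .$$

Then $V_t=c_H^\circ\int_0^t(t-s)^{H-1/2}u_s\,\mathrm ds$ for a process $u$ adapted to $B^\circ$. Up to a constant, $u$ is the fractional integral of $V'$ of order $1/2-H$ if $H<1/2$, and its fractional derivative of order $H-1/2$ otherwise. Since $H-1/2\le(1-\theta)/2-\theta/2$, we have $\mathbb E\|u\|_{L^2}\le C$ in both cases.

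Stop $u$ when $\int u^2$ reaches $k^2$. This changes $u$ with probability at most $C/k$. For the stopped process, Girsanov's theorem gives a probability $\mathbb P^*$ under which $B^\circ+\int u$ is a Brownian motion, and $\mathbb E^*(\mathrm d\mathbb P/\mathrm d\mathbb P^*)^2\le e^{k^2}$. The Cauchy–Schwarz inequality completes the proof. □

## 5. Proof of Proposition 2

In Sections 5–7 we work in the reduced model. In Sections 5 and 6, $b$ is active.

### 5.1. Technical lemmas

#### 5.1.1. Decomposition by scales

We use a white noise version of the random wavelet expansion (see Chi [1]). Fix a smooth $\psi$ supported in $[0,1]$ with $\int\psi\ne0$, and a white noise $\mathcal W$ on $\mathbb R\times(0,\infty)$. Set

$$X_j(t)=c_H\int_{\mathbb R\times(2^{-j-1},2^{-j}]}\psi\Big(\frac{t-u}s\Big)s^{H-1}\,\mathcal W(\mathrm du,\mathrm ds),\qquad W_t=\sum_{j\in\mathbb Z}\big(X_j(t)-X_j(0)\big).\tag{3}$$

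The increments of $W$ are stationary, and

$$\operatorname{Var}W_t=c_H^2|t|^{2H}\int_0^\infty s^{2H-1}\|\psi(\cdot+1/s)-\psi\|_2^2\,\mathrm ds .$$

So $W$ is an fBm for a suitable $c_H>0$, which is smooth in $H$. The $X_j$ are independent, smooth and stationary. Each $X_j$ has the law of $2^{-jH}X_0(2^j\cdot)$ and dependence range $2^{-j}$.

Fix a power of two $\ell_0\le\beta_1\wedge1$. For $\ell=2^{-m}\le\ell_0$, let

$$X^\ell=\sum_{j\ge m}X_j,\qquad\Theta^\ell=W-X^\ell,$$

and let $\mathcal G_\ell$ be generated by $\mathcal W$ on $\{s>\ell\}\cup\{u\le0\}$. Then $\Theta^\ell$ is smooth and $\mathcal G_\ell$-measurable, while $(X^\ell_t)_{t\ge\beta_1}$ is independent of $\mathcal G_\ell$. Moreover,

$$\operatorname{Cov}(X^\ell_t,X^\ell_{t+s})=\varsigma^2\ell^{2H}-\tfrac12|s|^{2H}+\ell^{2H}v(s/\ell),\tag{4}$$

where $c\le\varsigma\le C$ and $v(s)=\frac12\sum_{j<0}\operatorname{Var}(X_j(s)-X_j(0))$ is smooth, with $v(0)=0$. Let $\varphi_\ell$ be the density of $X^\ell_t$. By Gaussian concentration, the $\mathcal G_\ell$-measurable event

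$$\Omega_\ell=\big\{|\Theta^\ell|\le\log n\ \text{ and }\ |\partial^k\Theta^\ell|\le\ell^{H-k}\log n\ \text{ on }[\beta_1,\beta_2],\ 1\le k\le K+3\big\}$$

is very likely for $\ell\ge1/n$.

#### 5.1.2. Localization

We realize the squared returns as $\zeta_i^2\int_{i/n}^{(i+1)/n}F(Z_s)\,\mathrm ds$, where the $\zeta_i$ are independent standard normal variables, independent of $\mathcal W$. By Bernstein's inequality, whatever the path of the factor, it is very likely that $\widehat c_t$ lies within $\varepsilon_b/2$ of the average of the variance over $[t,t+b]$.

We shall use Assumption B in the following form:

$$\text{if $J$ is an open interval with }|J|\lesssim(\rho b)^H,\text{ then $F$ is monotone on $J$ or }\mu(J)<\varepsilon_b.\tag{5}$$

This holds because $|J|^{1+\gamma}\lesssim\rho^2b^{H+H\gamma}\le\rho^4n^{-\theta\gamma/3}\varepsilon_b$.

Fix $t\in\mathcal T_b$ and $h\in\{h_0,\dots,h_d\}$. Put $\widetilde W_s=W_{t+s}+sW_t\,\alpha'(t)/\alpha(t)$ and

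$$z=\frac{\widetilde W_h-\widetilde W_0}{b^H},\qquad\omega^0(s)=\frac{\widetilde W_{bs}-\widetilde W_0}{b^H},\qquad\omega^1(s)=\frac{\widetilde W_{h+bs}-\widetilde W_h}{b^H}\qquad(0\le s\le3).$$

Let $\widetilde G_{t,h}$ be computed like $G_{t,h}$, with the same $\zeta_i$, but with $\alpha(t)\widetilde W_s$ in place of $Z_{t+s}$. Let $G^*_{t,h}$ equal $\widetilde G_{t,h}$ if the following three conditions hold, and zero otherwise:

- the four realized variances in $\widetilde G_{t,h}$ are within $\varepsilon_b/2$ of their block averages;
- $\|\omega^0\|_\infty\vee\|\omega^1\|_\infty\le\log n$;
- $|z|\le2\log n$.

In the two windows, the modified factor equals $\alpha(t)(W_t+b^H\omega^0)$ and $\alpha(t)(W_t+b^Hz+b^H\omega^1)$. Integrating out the $\zeta_i$ therefore gives

$$\mathbb E[G^*_{t,h}\mid\mathcal W]=g(W_t,z,\omega^0,\omega^1),$$

where $g$ takes values in $[0,1]$, vanishes for $|z|>2\log n$, and *does not depend on $h$*.

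**Lemma 1.** *We have $\sum_{t\in\mathcal T_b}\mathbb E|G_{t,h}-G^*_{t,h}|\lesssim\rho^4$. Moreover, there are deterministic functions $0\le w_t\le1$, with $\int w_t\lesssim\lambda_b$, such that $G^*_{t,h}\le w_t(W_t)$ and $g(x,\cdot)\le w_t(x)$.*

**Proof.** It is very likely that $|Z_{t+s}-\alpha(t)\widetilde W_s|\le\delta$ for $0\le s\le h+3b$, with a deterministic $\delta\lesssim(\rho b)^{1+H}$. As $Z_{t+s}$ has a bounded density,

$$\mathbb E\,\mu([Z_{t+s}-\delta,Z_{t+s}+\delta])\le C\delta .$$

The variable $G_{t,h}$ is a $(2/\varepsilon_b)$-Lipschitz function of four realized variances. Hence $\sum_t\mathbb E|G_{t,h}-\widetilde G_{t,h}|\lesssim(\rho b)^{1+H}/(b\varepsilon_b)\le\rho^4$.

The first two conditions defining $G^*_{t,h}$ are very likely, and so is $|z|\lesssim\rho^H$. Suppose these hold and $|z|>2\log n$. The ranges of the modified factor in the two windows are then disjoint intervals, both contained in an interval $J$ as in (5). If $\mu(J)<\varepsilon_b$, then $I_t$ is empty. If $F$ is monotone on $J$, the block averages of one window all lie below those of the other, so $|I_t\cap I_{t+h}|=0$. Thus $\widetilde G_{t,h}=G^*_{t,h}$ is very likely.

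Finally, under the first two conditions, $|I_t|$ is at most the oscillation of $F$ on the range of the first window. We may therefore take

$$w_t(x)=\min\big\{1,\ \varepsilon_b^{-1}\mu\big(\alpha(t)\,[x-b^H\log n,\ x+b^H\log n]\big)\big\}.\qquad\square$$

Write $\overline w_{t,\ell}=\mathbb E[w_t(W_t)\mid\mathcal G_\ell]=(w_t*\varphi_\ell)(\Theta^\ell_t)$. Then

$$\mathbb E\,\overline w_{t,\ell}\lesssim\lambda_b,\qquad\overline w_{t,\ell}\lesssim\min\{1,\ell^{-H}\lambda_b\}.\tag{6}$$

#### 5.1.3. Expansion in the lag

The next lemma is the central step. It expands the Gaussian law of the two windows, so it needs no regularity of $g$. Below, $p$ and $q$ are pairs of non-negative integers, $|p|=p_1+p_2$, and $e_p=e_p(H)$.

**Lemma 2.** *Let $\rho^2b\le\ell\le\ell_0$. There are $\mathcal G_\ell$-measurable coefficients $A_{pq}(t,\ell)$, not depending on $h$, such that on $\Omega_\ell$, for $h\in\{h_0,\dots,h_d\}$,*

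$$\Big|\mathbb E[G^*_{t,h}\mid\mathcal G_\ell]-\Big(\frac bh\Big)^H\sum_{|p|+|q|\le K}A_{pq}(t,\ell)\Big(\frac h\ell\Big)^{e_p}\Big(\frac bh\Big)^{e_q}\Big|\lesssim n^{-3},$$

*and $|A_{pq}(t,\ell)|\lesssim\overline w_{t,\ell}+n^{-3}$. If $\omega^0,\omega^1$ are independent fBms under $\mathbb P_0$, then*

$$A_{00}(t,\ell)=\frac1{\sqrt{2\pi}}\iint\mathbb E_0\,g(x,z,\omega^0,\omega^1)\,\varphi_\ell(x-\Theta^\ell_t)\,\mathrm dx\,\mathrm dz.\tag{7}$$

**Proof.** The four quantities

$$(h/\ell)^H,\quad(h/\ell)^{1-H},\quad(b/h)^H,\quad(b/h)^{1-H}$$

are at most $C\rho^{-\theta}$, so their monomials of degree at least $K$ are $O(n^{-100})$. Call a function of $h$ with values in a normed space *regular* if, up to a remainder $\lesssim n^{-3}$, it is a polynomial of degree at most $K$ in these quantities, whose coefficients have norm $\lesssim1$ and do not depend on $h$. Call it *small* if, in addition, the constant term vanishes. Bounded multilinear maps preserve regularity. For an integer $k\ge1$ we have $k-H=(k-1)H+k(1-H)$, so $(h/\ell)^{k-H}$ and $(b/h)^{k-H}$ are non-constant monomials.

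Let $U=X^\ell_t/(\varsigma\ell^H)$, $D=(b/h)^Hz$ and $\Xi=(U,D,\omega^0,\omega^1)$. Under the reference law $\mathbb P_0$, let the four components be independent, with $U,D$ standard normal and $\omega^0,\omega^1$ fBms on $[0,3]$. The Cameron–Martin space of $\mathbb P_0$ is $\mathbb H=\mathbb R^2\oplus\mathbb H_0\oplus\mathbb H_0$, where $\mathbb H_0$ is that of fBm on $[0,3]$.

By the spectral representation of fBm, the functions of the Sobolev space of order two on $[0,3]$ that vanish at $0$ embed in $\mathbb H_0$, uniformly in $H$. By tensorization, a kernel on $[0,3]^2$ that vanishes on both axes has norm in $\mathbb H_0\otimes\mathbb H_0$ at most $C$ times its $C^4$ norm. The function $s^{2H}=2\operatorname{Cov}(W_s,W_4)-4^{2H}+(4-s)^{2H}$ also has norm at most $C$ in $\mathbb H_0$.

*Step 1: mean and covariance.* Given $\mathcal G_\ell$, the vector $\Xi$ is Gaussian. Let $\mathbf m$ be its mean and $\mathbf A$ its covariance minus that of $\mathbb P_0$. We claim that $\mathbf m$ is small in $\mathbb H$ and that $\mathbf A$ is small in $\mathbb H\otimes\mathbb H$.

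Suppose first that $\alpha'(t)=0$. For $k\ge1$, the linear maps defining $D,\omega^0,\omega^1$ send the path $s\mapsto\ell^H(s/\ell)^k$ to

$$\Big(\frac h\ell\Big)^{k-H},\qquad\Big(\frac h\ell\Big)^{k-H}\Big(\frac bh\Big)^{k-H}s^k,\qquad\Big(\frac h\ell\Big)^{k-H}\sum_{j=1}^k\binom kj\Big(\frac bh\Big)^{j-H}s^j .$$

These are small, and constant paths are sent to zero. Taylor's formula for $\Theta^\ell$ to order $K$ shows that $\mathbf m$ is small on $\Omega_\ell$. Taylor's formula in two variables for $v((s-s')/\ell)$, together with $v(0)=0$, shows that the last term of (4) makes a small contribution to the covariance.

The first two terms of (4) give exactly the diagonal blocks of $\mathbb P_0$. To write the other blocks, put $\tau=b/h$, $\phi(x)=(1+x)^{2H}-1$ and $\upsilon=(h/\ell)^H/(2\varsigma)$. They are

$$\begin{aligned}
(U,D)&:\ -\upsilon,\\
(U,\omega^0(s))&:\ -\upsilon\,\tau^Hs^{2H},\\
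(U,\omega^1(s))&:\ -\upsilon\,\tau^{-H}\phi(\tau s),\\
(D,\omega^0(s))&:\ \tfrac12\big[\tau^Hs^{2H}-\tau^{-H}\phi(-\tau s)\big],\\
(D,\omega^1(s))&:\ \tfrac12\big[\tau^{-H}\phi(\tau s)-\tau^Hs^{2H}\big],\\
(\omega^0(s),\omega^1(s'))&:\ \tfrac12\tau^{-2H}\big[\phi(\tau s')+\phi(-\tau s)-\phi(\tau(s'-s))\big].
\end{aligned}$$

The Taylor expansion of $\tau^{-H}\phi(\pm\tau s)$ contains only terms $\tau^{j-H}s^j$ with $j\ge1$. The last kernel vanishes on both axes, so its expansion contains only terms $\tau^{j-H}\tau^{j'-H}s^js'^{j'}$ with $j,j'\ge1$. All six blocks are therefore small.

A non-zero $\alpha'(t)$ adds to $\Xi$ the vector

$$\frac{\alpha'(t)}{\alpha(t)}\,(\Theta^\ell_t+\varsigma\ell^HU)\,\big(0,\ h^{1-H},\ b^{1-H}s,\ b^{1-H}s\big).$$

The last factor is small because $\ell\le1$. The covariance of $U$ with the previous vector is regular. The claim follows.

*Step 2: the density.* Let $\mathcal I_k$ be the multiple Wiener–Itô integral of order $k$ under $\mathbb P_0$ (see [12]), and set

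$$\Lambda=\sum_{k,l\ge0}\frac{\mathcal I_{k+2l}(\mathbf m^{\otimes k}\otimes\mathbf A^{\otimes l})}{k!\,l!\,2^l}.$$

Since $(k+2l)!\le3^{k+2l}k!\,(l!)^2$, the term of index $(k,l)$ has $L^2$ norm at most $(2\|\mathbf m\|)^k(2\|\mathbf A\|)^l$. So the series converges, and for $\mathbf u\in\mathbb H$,

$$\mathbb E_0\big[\Lambda\,e^{\mathcal I_1(\mathbf u)-\|\mathbf u\|^2/2}\big]=\exp\big(\langle\mathbf m,\mathbf u\rangle+\tfrac12\langle\mathbf A,\mathbf u\otimes\mathbf u\rangle\big).$$

Comparing Laplace transforms shows that $\Lambda$ is the conditional density of $\Xi$ with respect to $\mathbb P_0$. By Step 1, $\Lambda-1$ is small in $L^2(\mathbb P_0)$. The coefficients $\Lambda_{pq}$ of $\Lambda$ lie in the sum of the chaoses of order at most $2K$.

*Step 3: integration.* Expand $\Lambda_{pq}=\sum_{j\le2K}\mathrm{He}_j(D)\,\Pi_{pqj}(U,\omega^0,\omega^1)$ in Hermite polynomials of $D$. Let $\varphi$ be the standard normal density. Changing variables from $D$ to $z$ gives

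$$\mathbb E_0[g\Lambda_{pq}]=\tau^H\sum_j\int_{|z|\le2\log n}(\mathrm{He}_j\varphi)(\tau^Hz)\ \mathbb E_0\big[g(\Theta^\ell_t+\varsigma\ell^HU,z,\omega^0,\omega^1)\,\Pi_{pqj}\big]\,\mathrm dz .$$

The inner expectation does not depend on $h$. By hypercontractivity, $|\Pi_{pqj}|\lesssim1$ is very likely under $\mathbb P_0$. With Lemma 1 and the Cauchy–Schwarz inequality, the modulus of the inner expectation is thus $\lesssim\overline w_{t,\ell}+n^{-3}$. Expanding $\mathrm{He}_j\varphi$ at zero to order $K$ gives the stated expansion. Formula (7) follows from $\Lambda_{00}=1$. □

#### 5.1.4. Fluctuations

**Lemma 3.** *Let $G_t=\sum_ic_iG^*_{t,h_i}$, with deterministic $|c_i|\le C$. Put $S=\sum_{t\in\mathcal T_b}G_t$, $S_\ell=\mathbb E[S\mid\mathcal G_\ell]$ and $\ell_1=\rho^2b$. Then $\mathbb E(S-S_{\ell_1})^2\lesssim\rho^3\overline Q_b$, and for $\ell_1\le\ell<\ell_0$,*

$$\mathbb E(S_\ell-S_{2\ell})^2\le C\,\frac\ell b\sum_{t\in\mathcal T_b}\mathbb E\big(\mathbb E[G_t\mid\mathcal G_\ell]\big)^2.$$

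**Proof.** Given $\mathcal G_{\ell_1}$, the variables $G_t$ and $G_{t'}$ are independent if $|t-t'|>2\ell_1$. Hence

$$\mathbb E(S-S_{\ell_1})^2\le C\rho^2\sum_t\mathbb EG_t^2\lesssim\rho^2\lambda_b/b\le\rho^3\overline Q_b .$$

Next, $\mathbb E[G_t\mid\mathcal G_\ell]$ is a function of $\Theta^\ell$ on $[t,t+\ell]$. The difference $\Theta^\ell-\Theta^{2\ell}$ is a single layer $X_j$. On $[\beta_1,\infty)$ it is independent of $\mathcal G_{2\ell}$, and it has dependence range $2\ell$. Given $\mathcal G_{2\ell}$, each summand of $S_\ell$ is therefore correlated with at most $C\ell/b$ others. □

### 5.2. Proof of Proposition 2

Let $\ell_2=2^{-\lfloor N/10\rfloor}$ and $\Sigma_b=\rho^{-H}\sum_{t\in\mathcal T_b}A_{00}(t,\ell_2)$. By (6) and (7), $\mathbb E\Sigma_b\lesssim\overline Q_b$.

Apply Lemma 3 to $G_t=G^*_{t,h_i}$. By (6), $\mathbb E(S_\ell-S_{2\ell})^2\lesssim\ell^{1-H}(\lambda_b/b)^2$. Summing over $\ell_1\le\ell<\ell_2$ and using (2), we obtain

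$$\mathbb E(S-S_{\ell_2})^2\lesssim\rho^3\overline Q_b+\rho^2n^{-\theta/10}\,\overline Q_b^2\lesssim\rho^{-8}\,\overline Q_b^2 .$$

Every non-constant monomial in Lemma 2 is $O(\rho^{-\theta})$, and $(b/h_i)^H=2^{-iH}\rho^{-H}$. Hence $\mathbb E|S_{\ell_2}-2^{-iH}\Sigma_b|\lesssim\rho^{-\theta}\overline Q_b$. Together with Lemma 1, this yields

$$\mathbb E\,|Q_{b,i}-2^{-iH}\Sigma_b|\lesssim\rho^{-\theta}\,\overline Q_b,\tag{8}$$

which implies both assertions. □

## 6. Proof of Proposition 3

Take $c_i=c_{\mathcal S,i}(H)$ in Lemma 3. At $h=h_i$, the term of index $(p,q)$ in Lemma 2 depends on $i$ only through the factor $2^{i(-H+e_{p-q})}$. Its contribution to $\mathbb E[G_t\mid\mathcal G_\ell]$ is thus a multiple of $P_{\mathcal S,H}(2^{-H+e_{p-q}})$, which is zero when $p-q\in\mathcal S$.

For each remaining term, $p\ne q$ and $|e_p-e_q|<\eta$. We claim that then $e_p\ge1/2-\eta$. Otherwise $e_p$ and $e_q$ are both less than $1/2$. Since $\max(H,1-H)\ge1/2$, the coordinate of $p$ and of $q$ that multiplies this number is zero. So $e_p$ and $e_q$ are distinct integer multiples of $\min(H,1-H)\ge\theta>\eta$, a contradiction.

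Each remaining monomial is therefore at most $C(\rho b/\ell)^{1/2-\eta}\le C\rho^{3/2}(b/\ell)^{1/2}$. On $\Omega_\ell$ this gives

$$|\mathbb E[G_t\mid\mathcal G_\ell]|\lesssim\rho^{3/2}(b/\ell)^{1/2}\,\overline w_{t,\ell}+n^{-3}.$$

By Lemma 3, (6) and $\lambda_b\le\rho^2$,

$$\mathbb E(S_\ell-S_{2\ell})^2\lesssim\rho^3\lambda_b/b\le\rho^4\,\overline Q_b,\qquad\mathbb E|S_{\ell_0}|\lesssim\rho^{3/2}b^{-1/2}\lambda_b\le\rho^3\,\overline Q_b^{1/2}.$$

Now write

$$S=(S-S_{\ell_1})+\sum_{\ell_1\le\ell<\ell_0}(S_\ell-S_{2\ell})+S_{\ell_0}.$$

The sum has at most $N$ terms, so $\mathbb E|S|\lesssim\rho^3\overline Q_b^{1/2}$. By Lemma 1 and (2), $\mathbb E|\Psi_{b,\mathcal S}(H)-S|\lesssim\rho^4\le\overline Q_b^{1/2}$. □

## 7. Proof of Proposition 4

### 7.1. Time spent at a visited level

Define

$$L_\ell(x)=\int_{\beta_1}^{\beta_2}\varphi_\ell\big(x/\alpha(t)-\Theta^\ell_t\big)\,\mathrm dt .$$

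The integrand is the conditional density of $W_t$ at $x/\alpha(t)$ given $\mathcal G_\ell$. It is a martingale as $\ell$ decreases, it is bounded by $C\ell^{-H}$, and its mean is at most $C$. The dependence argument of Lemma 3 gives $\mathbb E(L_\ell-L_{2\ell})^2\le C\ell^{1-H}$. So $L_\ell(x)$ has a limit $L(x)$, and

$$\mathbb E\big(L(x)-L_\ell(x)\big)^2\le C\ell^{1-H}.\tag{9}$$

**Lemma 4.** *As $\delta\downarrow0$, $\mathbb P[x\in R,\ L(x)\le\delta]\to0$, uniformly in $x$, $H$ and $\alpha$.*

**Proof.** First fix $x$, $H$ and a non-vanishing $\alpha\in C^1$. We show that $L(x)>0$ almost surely on $\{x\in R\}$.

For $j\ge m_0=\log_2(1/\ell_0)$, let $y_j(t)$ be the supremum of $2^{jH}|X_j|+2^{j(H-1)}|X_j'|$ over the dyadic interval of length $2^{-j}$ that contains $t$. For fixed $t$, these variables are independent and identically distributed, with exponential moments. The sum $\sum_{m_0\le j\le k}y_j(t)$ depends on $t$ only through its dyadic interval of length $2^{-k}$. By Chernoff's bound, a union bound and the Borel–Cantelli lemma, almost surely

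$$\sup_{t\in[\beta_1,\beta_2]}\ \sum_{m_0\le j\le k}y_j(t)\le Ck\qquad\text{for all large }k .$$

Put $\overline y_m(t)=\sum_{j\ge m_0}2^{-\theta|j-m|}y_j(t)$. Then $\sum_{m_0\le m\le k}\overline y_m(t)\le Ck$ for large $k$. Hence almost surely $\liminf_m\overline y_m(t)\le C$ for every $t$.

On $\{x\in R\}$, almost surely $Z_{t_0}=x$ for some $t_0\in(\beta_1,\beta_2)$. Let $J$ be the dyadic interval of length $\ell=2^{-m}$ that contains $t_0$. Then

$$|x/\alpha(t_0)-\Theta^\ell_{t_0}|=|X^\ell_{t_0}|\le\ell^H\overline y_m(t_0),\qquad\sup_J|\partial\Theta^\ell|\le\sup_J|\partial\Theta^{\ell_0}|+\ell^{H-1}\overline y_m(t_0).$$

So the following $\mathcal G_\ell$-measurable event $O_\ell$ occurs for infinitely many $\ell$: there is a dyadic interval $J\subset[\beta_1,\beta_2]$ of length $\ell$ on which $|x/\alpha-\Theta^\ell|\le C\ell^H$.

On $O_\ell$, take the leftmost such $J$, and define $L^J\le L(x)$ by integrating over $J$ only. Then $\mathbb E[L^J\mid\mathcal G_\ell]\ge c\ell^{1-H}$. The argument for (9), applied conditionally, gives

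$$\operatorname{Var}(L^J\mid\mathcal G_\ell)\le C\sum_{\ell'<\ell}\ell'^{\,1-H}\ell^{1-H}\le C\ell^{2-2H}.$$

By the Cauchy–Schwarz inequality, $\mathbb P[L(x)>0\mid\mathcal G_\ell]\ge c$ on $O_\ell$. By Lévy's zero–one law, these conditional probabilities converge almost surely to $\mathbf 1_{\{L(x)>0\}}$. This proves the claim.

For uniformity, take any sequence $(x_k,H_k,\alpha_k)$ and any $\delta_k\to0$. If $|x_k|\to\infty$, then $\mathbb P[x_k\in R]\to0$. Otherwise a subsequence converges to some $(x,H,\alpha)$, with $\alpha_k\to\alpha$ in $C^1$. Build all the processes from the same noise in (3). The paths converge uniformly in probability, and so does each $L_\ell$. By (9), so does $L$. Along a further subsequence the convergence is almost sure. The upper limit of the events in the lemma is then contained, up to a null set, in the null event $\{x\in R,\ L(x)=0\}$. □

### 7.2. A deterministic choice of scale

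For $b=2^{-j}\in\mathcal B$, the *cells* are the dyadic intervals, open on the left and closed on the right, of length $2^{-\lfloor jH\rfloor}\in[b^H,2b^H)$. Given a measure $\nu$, call a cell $\Gamma$ *heavy* if $\nu(\Gamma)\ge4\varepsilon_b$.

**Lemma 5.** *For each $\iota\in\{0,1,2\}$ there is a deterministic family of at most $C$ measures $\nu\le\mu$, each of mass $\kappa/3$, with the following properties.*

(i) *On $E^\iota_\kappa$, one of them has its support in $R$.*

(ii) *For each of them that is supported in $[-\log n,\log n]$, there is a deterministic active $b$ with $\overline Q_b\gtrsim\rho^{-3}n^{2r_\iota(H)}$ at which the number of heavy cells is $\gtrsim1/\varepsilon_b$.*

**Proof.** For $\iota=2$, take the point masses of weight $\kappa/3$ at the points $x$ with $\mu(\{x\})\ge\kappa$. Let $b$ be the smallest scale with $4\varepsilon_b\le\kappa/3$. Then $b\lesssim1/n$ and $\varepsilon_b\ge c$. So $b$ is active, there is one heavy cell, and $\overline Q_b\gtrsim\rho^{-1}n^{1-H}$.

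For $\iota=0$ start from $\mu$, and for $\iota=1$ from $(|F'|\wedge1)\,\mathrm dx\le\mu$. Write this measure as the image of Lebesgue measure under its quantile function. Take for $\nu$ the images of the consecutive open intervals of length $\kappa/3$. On $E^\iota_\kappa$, the preimage of $R$ is an interval of length at least $\kappa$, which gives (i).

Choose $b_1\in\mathcal B$ with $\log^2n\le\lambda_{b_1}\le4\log^2n$. Every $b\le b_1$ is active, and $\overline Q_{b_1}\gtrsim\rho^{-1}n^{2r_1(H)}$. At scale $b_1$, the cells that are not heavy have total mass at most $C\log n/\lambda_{b_1}\to0$. So the heavy cells carry mass at least $\kappa/6$. If $\iota=1$, each cell has mass at most $2b_1^H\lesssim\varepsilon_{b_1}$, and (ii) holds with $b=b_1$.

If $\iota=0$, let $\mathcal U_b$ be the union of the heavy cells at scale $b$. When $b$ is halved, each cell splits into at most two and the threshold increases. Thus $\mathcal U_{b/2}\subset\mathcal U_b$. Also $\mathcal U_{1/n}$ is empty, since $\varepsilon_{1/n}=\log^2n$. Hence some $b\le b_1$ satisfies

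$$\nu(\mathcal U_b\setminus\mathcal U_{b/2})\ge\frac{\kappa}{6N}.$$

The left side is at most $8\varepsilon_{b/2}$ times the number of heavy cells at scale $b$. Together with (2), this proves (ii). □

### 7.3. Conclusion

The inclusion $R\subset[-\log n,\log n]$ is very likely. It is therefore enough to fix $\nu$ and $b$ as in Lemma 5(ii) and to bound $Q_{b,0}$ from below on $\{\operatorname{supp}\nu\subset R\}$.

Let $\Gamma$ be a heavy cell, with left and right neighbors $\Gamma^-$ and $\Gamma^+$, and choose $x_\Gamma\in\Gamma\cap\operatorname{supp}\nu$. By (5), $F$ is monotone on the union of the three cells. In (7), restrict attention to the following configurations:

- both $\alpha(t)x$ and $\alpha(t)(x+b^Hz)$ lie in the middle third of $\Gamma^-$;
- both $\alpha(t)b^H\omega^0/|\Gamma|$ and $\alpha(t)b^H\omega^1/|\Gamma|$ are uniformly within $1/4$ of a fixed smooth function equal to $0$ on $[0,1]$ and to $2$ on $[2,3]$.

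The first condition defines a set of $(x,z)$ of measure at least $cb^H$, and these sets are disjoint for distinct cells. The second has $\mathbb P_0$-probability at least $c$, by the Cameron–Martin theorem and the positivity of small ball probabilities.

In each of the two windows, the factor then lies in $\Gamma^-$ during the first block and in $\Gamma^+$ during the third. When the sampling errors are at most $\varepsilon_b/2$, both $I_t$ and $I_{t+h}$ contain the interval between the values of $F$ at the endpoints of $\Gamma$, shortened by $3\varepsilon_b/2$ at each end. This interval has length at least $\varepsilon_b$. So $g\ge1/2$ on these configurations.

Take $\ell=\ell_2$. As $\varphi_\ell$ is $C\ell^{-2H}$-Lipschitz, we obtain

$$A_{00}(t,\ell)\ge cb^H\sum_{\Gamma\text{ heavy}}\Big(\varphi_\ell\big(x_\Gamma/\alpha(t)-\Theta^\ell_t\big)-C(b/\ell^2)^H\Big).$$

On $\Omega_\ell$, the function $t\mapsto\varphi_\ell(x_\Gamma/\alpha(t)-\Theta^\ell_t)$ is at most $C/\ell$ and has Lipschitz constant $\lesssim\ell^{-2}$. Its Riemann sum over $\mathcal T_b$ thus differs from $L_\ell(x_\Gamma)$ by $\lesssim b\ell^{-2}+n^{-1/4}\ell^{-1}$. Since $b\le n^{-1/3}$ and $\ell\ge n^{-1/10}$, it follows that

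$$\Sigma_b\ge c\,\varepsilon_b\overline Q_b\sum_{\Gamma\text{ heavy}}\big(L_\ell(x_\Gamma)-n^{-c}\big).$$

By Lemma 4 and (9), $\sup_x\mathbb P[x\in R,\ L_\ell(x)\le1/\log n]\to0$ uniformly. Apply Markov's inequality to the proportion of heavy cells for which this event occurs at $x_\Gamma$. Outside an event of vanishing probability, on $\{\operatorname{supp}\nu\subset R\}$, at least half of the heavy cells satisfy $L_\ell(x_\Gamma)>1/\log n$. Then $\Sigma_b\gtrsim\overline Q_b$ by Lemma 5(ii). By (8) and Markov's inequality, the same bound holds for $Q_{b,0}$. □

## 8. Proof of Theorem 1

The estimator uses only returns within $[\beta_1,\beta_2]$. The conditional probability of the event in Theorem 1, given $Z$, is therefore a function of $Z$ on this interval. By Proposition 1, letting $n\to\infty$ and then $k\to\infty$, it suffices to treat the reduced model.

There are at most $N+1$ scales and finitely many sets $\mathcal S$. By Propositions 2 and 3 and Markov's inequality, with probability tending to one uniformly,

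$$Q_{b,0}\lesssim\overline Q_b,\qquad|Q_{b,i}-2^{-iH}Q_{b,0}|\le\rho^{-\theta/2}\,\overline Q_b,\qquad|\Psi_{b,\mathcal S}(H)|\le\rho^{3.1}\,\overline Q_b^{1/2}\tag{10}$$

for all active $b$, all $i$, and all $\mathcal S$ allowed in Proposition 3. For an inactive $b$, we always have $Q_{b,0}\le C/b\le C\rho^{-1}\overline Q_b$. We work on the event where (10) holds and Proposition 4 provides a scale, which we call $b_*$.

*The selected scale.* By definition,

$$\widetilde H_b-H=\frac{\log(\overline Q_b/Q_{b,0})}{\log(\rho/b)},\qquad\tfrac13\log n\le\log(\rho/b)\le2\log n .$$

Hence $|\widetilde H-H|\le C\log\log n/\log n$, and $b_*$ is a candidate. Every candidate satisfies

$$Q_{b,0}\ge e^{-3\sqrt{\log n}}\,\overline Q_b,\tag{11}$$

and is therefore active. The set $\widehat{\mathcal S}$ is allowed in Proposition 3, and its non-zero elements satisfy $|e_k(H)|\ge\eta/4$.

*The estimating equation.* Write $\Psi=\Psi_{\widehat b,\widehat{\mathcal S}}$ and $Q=Q_{\widehat b,0}$. By (10) and (11), $Q_{\widehat b,i}/Q=2^{-iH}+o(1)$. The search interval contains $H$ and its length tends to zero. Uniformly on this interval,

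$$\frac{\Psi'(x)}Q=\partial_xP_{\widehat{\mathcal S},x}(2^{-H})\Big|_{x=H}+o(1)=2^{-H}\log2\prod_{k\in\widehat{\mathcal S}\setminus\{0\}}2^{-H}\big(1-2^{e_k(H)}\big)+o(1).$$

This is bounded away from zero in modulus. Since $|\Psi(\widehat H_n)|\le|\Psi(H)|$ and $Q\ge Q_{b_*,0}$, (10), (11) and Proposition 4 give

$$|\widehat H_n-H|\le C\,\frac{|\Psi(H)|}Q\le\rho^{3.2}Q^{-1/2}\le\rho^{3.2}Q_{b_*,0}^{-1/2}\le\rho^5n^{-r_\iota(H)}.$$

As $\rho\le n^\eta$, the theorem follows. □

**Proof of Corollary 1.** Replace $F$ by the link that agrees with it on $[-k,k]$ and is extended by constants. This link satisfies Assumption B for some $M$. In the $C^{1+\gamma}$ case, this is because $F'$ has a zero in any interval where $F$ is not monotone. The estimator and the events $E^\iota_\kappa$ are unchanged on $\{R\subset(-k,k)\}$, whose probability tends to one as $k\to\infty$.

If $\sigma$ is not constant on $[\beta_1,\beta_2]$, then $E^0_\kappa$ occurs for all small $\kappa$. So does $E^1_\kappa$ if $F$ is locally absolutely continuous. Apply Theorem 1, then let $\kappa\to0$ and $k\to\infty$. □

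## 9. Proof of Theorem 2

### 9.1. Proof of Proposition 5

Build $W$ and $W^+$, with indices $H$ and $H+\Delta$, from the same noise in (3). Let $X_j^+$ be the layers of $W^+$, and put

$$D_j=X_j^+-X_j,\qquad D_*=\sum_{j<0}\big(D_j-D_j(0)\big).$$

We have $|c_{H+\Delta}s^\Delta-c_H|\le C\Delta(1+|\log s|)(1\vee s)^\Delta$. By Gaussian concentration, the following bounds on $[-2,T+2]$ are very likely, and also hold in every $L^p$:

$$\|\partial^kD_j\|_\infty\lesssim\Delta2^{j(k-H)}\ \ (0\le j\le N,\ k\le2),\qquad\|D_*\|_{C^2}\lesssim\Delta,\qquad\sum_{j>N}\|D_j\|_\infty\lesssim\Delta n^{-H}.\tag{12}$$

We shall move $W$ towards $W^+$, but only at the places and scales where prices could reveal the difference.

*Step 1: the modified path.* Let $\mathcal J$ be the set of jumps of $F_2$. Put $j_*=\lfloor N/(2H+1)\rfloor$ if $F_1$ is non-constant, and $j_*=0$ otherwise. Let $W^{+,j}=\sum_{i\le j}(X_i^+-X_i^+(0))$. For $0\le j\le N$, mark a point $t\in2^{-j}\mathbb Z\cap[0,T]$ if

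$$t=0,\qquad\text{or}\qquad j\le j_*,\qquad\text{or}\qquad\operatorname{dist}(W^{+,j}_t,\mathcal J)\le2^{-jH}\log^2n .$$

For $t\ge2^{-j}$, the standard deviation of $W^{+,j}_t$ is at least $ct^{H+\Delta}$. So the number $m_j$ of marked points satisfies

$$\mathbb E\,m_j\lesssim2^{j_*}+\mathbf 1_{\{\mathcal J\ne\emptyset\}}2^{j(1-H)}\lesssim n^{2r_F(H)}.$$

Let $0\le\chi_j\le1$ be smooth, equal to one within distance $2^{-j}$ of the marked points and to zero beyond distance $2^{1-j}$, with $|\partial^k\chi_j|\le C2^{jk}$ for $k\le2$. Set

$$g_j=\chi_jD_j\quad(0\le j\le N),\qquad g_{-1}=\chi_0D_*,\qquad W^\sharp=W+\sum_{j=-1}^N\big(g_j-g_j(0)\big).$$

*Step 2: the cost of the modification.* The function $g_j$ depends only on the noise at scales $s>\ell=2^{-j-1}$. We produce it by a shift of the noise at scales $s\le\ell$. Since $\widehat\psi(0)\ne0$,

$$\mathfrak f(y):=c_H^2\int_0^\ell s^{2H}|\widehat\psi(sy)|^2\,\mathrm ds\ge c\min(\ell,1/|y|)^{2H+1}.$$

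Define $\mathsf w_j(u,s)$ by its Fourier transform in $u$,

$$\widehat{\mathsf w}_j(y,s)=\mathbf 1_{\{s\le\ell\}}\,c_Hs^H\,\overline{\widehat\psi(sy)}\ \widehat g_j(y)/\mathfrak f(y).$$

Then $g_j(t)=c_H\iint\psi((t-u)/s)s^{H-1}\mathsf w_j(u,s)\,\mathrm du\,\mathrm ds$. By Plancherel's identity,

$$\|\mathsf w_j\|_2^2\le C\ell^{-2H-1}\big(\|g_j\|_2^2+\ell^4\|g_j''\|_2^2\big).$$

For $j\ge0$ the support of $g_j$ has measure at most $C\ell m_j$. So (12) gives $\mathbb E\|\mathsf w\|_2^2\lesssim\Delta^2n^{2r_F(H)}$ for $\mathsf w=\sum_j\mathsf w_j$.

The path $W^\sharp$ is obtained from $\mathcal W+\mathsf w$ by (3). Reveal the noise in finitely many blocks, from coarse to fine, with cuts at the scales $2^{-j-1}$, $-1\le j\le N$. On each block, the shift $\mathsf w$ is determined by the preceding blocks. By the chain rule, the relative entropy of the law of $\mathcal W+\mathsf w$ with respect to that of $\mathcal W$ is at most $\frac12\mathbb E\|\mathsf w\|_2^2$. Pinsker's inequality yields

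$$\|\operatorname{Law}(W^\sharp)-\operatorname{Law}(W)\|_{TV}\lesssim\Delta\,n^{r_F(H)}.\tag{13}$$

*Step 3: the remaining difference.* Since $\chi_j(0)=1$, on $[0,T]$ we have

$$W^+-W^\sharp=\sum_{j_*<j\le N}(1-\chi_j)D_j+\sum_{j>N}\big(D_j-D_j(0)\big).$$

It is very likely that $|W^+_t-W^{+,j}_{t'}|\le2^{-jH}\log n$ whenever $0\le j\le N$ and $|t-t'|\le2^{-j}$. If $\chi_j(t)\ne1$, the grid point just to the left of $t$ is unmarked, so $\operatorname{dist}(W^+_t,\mathcal J)\ge2^{-jH}$. With (12), it is thus very likely that, for all $t\in[0,T]$,

$$|W^+_t-W^\sharp_t|\lesssim\Delta\,\min\big\{2^{-j_*H},\ \operatorname{dist}(W^+_t,\mathcal J)+n^{-H}\big\}.\tag{14}$$

*Step 4: the prices.* Given the factor, the returns are independent centered Gaussian variables with variances of order $1/n$. As in [16, Section 9.1], the relative entropy between the laws of the returns driven by the two paths $W^+$ and $W^\sharp$ is at most $C(\mathcal D_1+\mathcal D_2)$, where

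$$\mathcal D_\iota=\sum_i\Big(n\int_{i/n}^{(i+1)/n}|F_\iota(W^+_t)-F_\iota(W^\sharp_t)|\,\mathrm dt\Big)^2 .$$

We bound these sums on the event (14). If $F_1$ is non-constant, then

$$\mathcal D_1\lesssim n\Delta^22^{-2j_*H}\lesssim\Delta^2n^{2r_1(H)}.$$

If $F_2(W^+_t)\ne F_2(W^\sharp_t)$, then $\operatorname{dist}(W^+_t,\mathcal J)\le|W^+_t-W^\sharp_t|$. As $\Delta$ is polynomially small, (14) forces $\operatorname{dist}(W^+_t,\mathcal J)\le\delta$ for a deterministic $\delta\lesssim\Delta n^{-H}$. For $s<t$, the density of $(W^+_s,W^+_t)$ is at most $C\{s(t-s)\}^{-H-\Delta}$. So the expectation of $\mathcal D_2$ on the event (14) is at most

$$Cn^2\delta^2\int_0^T\!\!\int_s^{s+1/n}\{s(t-s)\}^{-H-\Delta}\,\mathrm dt\,\mathrm ds\lesssim\Delta^2n^{1-H}.$$

Apply Pinsker's inequality conditionally on the two paths, and take expectations. The laws of the data driven by $W^+$ and by $W^\sharp$ are then at total variation distance $\lesssim\Delta n^{r_F(H)}+n^{-1}$. Adding (13) proves the proposition. □

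### 9.2. Proof of Theorem 2

For $\iota=1$, take $F(x)=3+\arctan x$. For $\iota=2$, take $F(x)=3+\arctan(\lfloor k\bar x\rfloor/k)$, where $\bar x$ is the projection of $x$ on $[-k,k]$. Both links are monotone and satisfy Assumption B with $M=5$.

The range $R$ contains the interval between $W_{\beta_1}$ and $W_{\beta_2}$. So we can choose the integer $k$ large, and then $\kappa$ small, such that $\mathbb P[E^\iota_\kappa]\ge3/4$ for all $H\in\mathcal H$.

Fix $H\ne1/2$ in the interior of $\mathcal H$, and let $\Delta=n^{-r_\iota(H)}(\log n)^{-C}$ with $C$ large. By Proposition 5, $\|\mathbb P^n_{H+\Delta}-\mathbb P^n_H\|_{TV}\to0$. Under one of these two laws, any estimator therefore has an error of at least $\Delta/2$ with probability at least $1/2-o(1)$. Intersecting with $E^\iota_\kappa$ leaves probability at least $1/4-o(1)$. Since $n^{-r_\iota(H+\Delta)}/n^{-r_\iota(H)}\to1$, increasing $C$ by one gives the theorem for $\iota=1,2$.

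For $\iota=0$, use the first link if $H<1/2$ and the second if $H>1/2$, and note that $E^1_\kappa\cup E^2_\kappa\subset E^0_\kappa$. □
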